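# Multicommodity flow bounds for all the eigenvalues of a reversible Markov chain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multicommodity flow on the graph of a reversible Markov chain defines a non-negative matrix. Kahale observed that the $k$-th largest eigenvalue of this matrix is an upper bound on the $k$-th relaxation time $\tau_k$. We ask whether a single flow can be nearly optimal throughout the spectrum. For any irreducible reversible chain on $n$ states, we construct a flow, whose routes may contain cycles, for which the largest eigenvalue is $O(\tau_1\log^2 n)$ and, for every $k$, the $2k$-th largest is $O(\tau_k\log n)$. The factor $\log n$ is optimal among flows whose largest eigenvalue is within a polylogarithmic factor of $\tau_1$. For routes that are simple paths, we show that the electrical flow gives every sum $\tau_1+\dots+\tau_k$ within a factor $O(\log^2 n)$, and that its $k^2$-th largest eigenvalue is $O(\tau_k\log^2 n)$. For the electrical flow, a quadratic index is necessary.

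## 1 Introduction

Consider an irreducible Markov chain on a set $V$ of $n\ge2$ states, with transition matrix $P$ and stationary distribution $\pi$. Suppose that it is reversible, so that $Q(x,y)=\pi(x)P(x,y)$ is symmetric. Write $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}$ for the eigenvalues of $P$. The numbers $\tau_k=1/(1-\lambda_k)$, $1\le k\le n-1$, are the *relaxation times* of the chain.

Let $E$ be the set of directed edges $(u,v)$ with $u\ne v$ and $Q(u,v)>0$. A *flow* is a non-negative matrix $\Gamma$, with a row for each ordered pair $(x,y)$ of distinct states and a column for each edge, such that

$$\sum_v\left(\Gamma_{(x,y),(u,v)}-\Gamma_{(x,y),(v,u)}\right)=1_{u=x}-1_{u=y}\quad\text{for all }u\in V.\tag{1}$$

The flow is *simple* if every row is a convex combination of indicator functions of simple paths. Let $\mathcal Q$ and $\Pi$ be the diagonal matrices with entries $Q(e)$ and $\pi(x)\pi(y)$. We denote by $\mu_0(\Gamma)\ge\mu_1(\Gamma)\ge\cdots$ the eigenvalues of

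$$M=\mathcal Q^{-1}\Gamma^t\Pi\Gamma,$$

followed by zeros.

Diaconis and Stroock [4] and Sinclair [12] bounded $\tau_1$ by means of paths and flows. Kahale [7] showed that $\mu_0(\Gamma)$ is the best such bound obtainable from $\Gamma$ by varying the edge lengths. He also proved, by convex duality and a metric embedding, that some simple flow has $\mu_0(\Gamma)=O(\tau_1\log^2n)$, and that this is tight for expanders. In a remark, he pointed out that the other eigenvalues of $M$ are bounds too.

**Proposition 1.1 ([7, Remark 1])** *For any flow $\Gamma$ and $1\le k\le n-1$, we have $\tau_k\le\mu_{k-1}(\Gamma)$.*

The remark is stated for one path per pair, but only Eq. 1 is needed, as we recall in Section 2. How good can these bounds be made, and can one flow serve for all $k$? We have not found this question in the literature.

The difficulty comes from non-negativity. Guattery and Miller [5] showed that *signed* electrical currents recover the Laplacian spectrum exactly. Removing the signs is a non-linear operation, which can increase both the norm and the rank. Its effect on the norm is the subject of the localization theorem of Schild, Rao and Srivastava [11]. In the sharp form due to Gurel-Gurevich, Nachmias and Sachdeva [6], this theorem says that the entrywise absolute value of the symmetrized transfer current matrix has norm $O(\log n)$. Together with [7], it gives $\mu_0=O(\tau_1\log^4n)$ for the electrical flow, but it does not compare the later eigenvalues of $M$ with $\tau_k$. Flows were applied to higher eigenvalues in [8], but for bounds in the opposite direction.

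In Section 3, we construct a flow $\Gamma^*$, in general not simple, such that

$$\mu_0(\Gamma^*)=O(\tau_1\log^2n)\quad\text{and}\quad\tau_{2k}\le\mu_{2k-1}(\Gamma^*)=O(\tau_k\log n).\tag{2}$$

The upper bound holds for all $1\le k\le n-1$, and the lower bound whenever $2k\le n-1$. Thus, once the index is doubled, the second logarithm in Kahale's theorem is needed for one eigenvalue only. The hypercube shows that the remaining logarithm cannot be reduced, even if $\mu_0/\tau_1$ may be any fixed power of $\log n$.

In Section 4, we turn to simple flows, and show that the electrical flow $\Gamma^{el}$ satisfies, for all $1\le k\le n-1$,

$$\sum_{i=1}^k\tau_i\le\sum_{i=0}^{k-1}\mu_i(\Gamma^{el})\le O(\log^2n)\sum_{i=1}^k\tau_i,\tag{3}$$

$$\mu_{k^2-1}(\Gamma^{el})=O(\tau_k\log^2n),\qquad\mu_{k^2+k\lceil\ln n\rceil}(\Gamma^{el})=O(\tau_k\log n).\tag{4}$$

The case $k=1$ is Kahale's theorem, with an explicit flow. The quadratic index in Eq. 4 is necessary for $\Gamma^{el}$. We do not know whether some other simple flow achieves a linear index. Section 5 restates the results for graph Laplacians. Implied constants are universal unless stated otherwise.

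## 2 The gradient of the heat kernel

Throughout, $L=1+\ln n$, and $C$ is a universal constant that may change from line to line. The spaces $L^2(V)$, $L^2(V\times V)$ and $L^2(E)$ carry the weights $\pi(x)$, $\pi(x)\pi(y)$ and $Q(e)$. For $\phi\in L^2(V)$, define $\phi'\in L^2(E)$ by $\phi'(u,v)=\phi(u)-\phi(v)$. Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{n-1}$ with $P\phi_i=\lambda_i\phi_i$. Since $\langle\phi',\psi'\rangle=2\langle\phi,(I-P)\psi\rangle$, the functions $\phi_i'$, $i\ge1$, are orthogonal, and $\|\phi_i'\|^2=2/\tau_i$.

A *kernel* $K(x,e)$ acts from $L^2(V)$ to $L^2(E)$ by

$$(Ka)(e)=\sum_x\pi(x)a(x)K(x,e).$$

A kernel $K(x,y,e)$ acts on $L^2(V\times V)$ in the same way. Absolute values of kernels, and inequalities between kernels, are entrywise. The singular values of $K$ are $\sigma_0(K)\ge\sigma_1(K)\ge\cdots$. Its Hilbert–Schmidt norm $\|K\|_{HS}$ is the weighted $L^2$ norm of its entries.

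The kernel of a flow is $K_\Gamma(x,y,e)=\Gamma_{(x,y),e}/Q(e)$, with value $0$ when $x=y$. Its singular values are those of $\Pi^{1/2}\Gamma\mathcal Q^{-1/2}$, so $\mu_i(\Gamma)=\sigma_i(K_\Gamma)^2$. By Eq. 1, the adjoint of $K_\Gamma$ maps $\phi'$ to $\phi(x)-\phi(y)$. It therefore maps the orthonormal functions $\sqrt{\tau_i/2}\,\phi_i'$ to orthogonal functions of squared norm $\tau_i$. This proves Proposition 1.1.

Let $H_t=\exp(-t(I-P))$, a stochastic matrix, and let $D_t$ be the kernel of the map $a\mapsto(H_ta)'$:

$$D_t(x,(u,v))=\frac{H_t(u,x)-H_t(v,x)}{\pi(x)}=\sum_{i=1}^{n-1}\exp(-t/\tau_i)\,\phi_i(x)\phi_i'(u,v).$$

Put

$$D(x,e)=\int_0^\infty D_t(x,e)\,dt=\sum_{i=1}^{n-1}\tau_i\,\phi_i(x)\phi_i'(e).$$

Since $\sum_vQ(u,v)\phi_i'(u,v)=\pi(u)\phi_i(u)/\tau_i$, we have

$$\sum_vQ(u,v)D(x,(u,v))=1_{u=x}-\pi(u).\tag{5}$$

The next lemma bounds $B_t=|D_t|$. We claim no novelty for it. To our knowledge, an estimate of this type, proved by entropy dissipation, underlies [6]. We include a proof by the uniform convexity argument of vector-valued Littlewood–Paley–Stein theory (see [10]).

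**Lemma 2.1** *For any $a\in L^2(V)$, we have $\int_0^\infty\|B_ta\|^2\,dt\le6L\|a\|^2$.*

**Proof** For $1<p\le2$, the function $N(w)=\frac12\|w\|_p^2$ on $\mathbb R^n$ is continuously differentiable and $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (see [1]). That is,

$$(\nabla N(w)-\nabla N(z))\cdot(w-z)\ge(p-1)\|w-z\|_p^2.$$

Let $w_t(u)\in\mathbb R^V$ be the vector with coordinates $a(x)H_t(u,x)$. Then $\frac d{dt}w_t(u)=\sum_vP(u,v)(w_t(v)-w_t(u))$. By the symmetry of $Q$,

$$-\frac d{dt}\sum_u\pi(u)N(w_t(u))\ge\frac{p-1}2\sum_{(u,v)\in E}Q(u,v)\|w_t(u)-w_t(v)\|_p^2.$$

The sum on the left is non-negative, and equals $\|a\|^2/2$ at $t=0$. Hence

$$\int_0^\infty\sum_{(u,v)\in E}Q(u,v)\|w_t(u)-w_t(v)\|_p^2\,dt\le\frac{\|a\|^2}{p-1}.$$

Take $p=2L/(2L-1)$. Then $1/(p-1)\le2L$, and $\|w\|_1^2\le n^{1/L}\|w\|_p^2\le3\|w\|_p^2$. The lemma follows, since $|(B_ta)(u,v)|\le\|w_t(u)-w_t(v)\|_1$. ■

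Let $\mathcal T=\{2^j:j\in\mathbb Z\}$. For $t\in\mathcal T$, define the non-negative kernel $A_t=\int_t^{3t}B_s\,ds$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

$$\|A_t\|\le\sqrt{12Lt}.\tag{6}$$

The kernel of a product $KH_t$ is $\sum_zH_t(x,z)K(z,e)$. As $D_{s+t}=D_sH_t$ and $H_t$ is non-negative,

$$\left|\int_{2t}^{4t}D_s\,ds\right|\le A_tH_t.\tag{7}$$

Here the factor $H_t$ has been kept outside the absolute value, so it still damps the eigenfunctions with $\tau_i\ll t$. Both of our upper bounds rely on this. Finally, summing two geometric series shows that, for any $\tau>0$,

$$\sum_{t\in\mathcal T}\sqrt t\,\exp(-t/\tau)\le\sum_{t\in\mathcal T}\sqrt t\,\min(1,\tau/t)\le7\sqrt\tau.\tag{8}$$

## 3 One flow for all the eigenvalues

We make the electrical currents non-negative by sending extra flow back and forth along each edge. The amount is prescribed by the kernel

$$R=\sum_{t\in\mathcal T}A_tH_t.$$

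**Lemma 3.1** *The kernel $R$ is finite, is invariant under reversal of the edge, and satisfies $R\ge|D|$. Moreover, $\|R\|\le CL\sqrt{\tau_1}$. If $1\le k\le n-1$ and $a$ is orthogonal to $\phi_0,\dots,\phi_{k-1}$, then*

$$\|Ra\|\le C\sqrt{L\tau_k}\,\|a\|.\tag{9}$$

**Proof** Each $B_s$ is invariant under reversal, and hence so is $R$. The intervals $(2t,4t]$, $t\in\mathcal T$, partition $(0,\infty)$, so Eq. 7 gives $R\ge|D|$.

We first apply $R$ to the constant function. Each $s>0$ lies in at most two of the intervals $[t,3t]$, and $H_t1=1$. Thus $\|R1\|\le2\int_0^\infty\|B_s1\|\,ds$. By Lemma 2.1, the integral over $[0,L\tau_1]$ is at most $L\sqrt{6\tau_1}$. For $s\ge\tau_1$,

$$\|B_s1\|^2\le\|D_s\|_{HS}^2=\sum_{i=1}^{n-1}\frac2{\tau_i}\exp(-2s/\tau_i)\le\frac{2n}{\tau_1}\exp(-2s/\tau_1).$$

The rest of the integral is therefore at most $\sqrt{2n\tau_1}\exp(-L)\le\sqrt{\tau_1}$. Hence $\|R1\|\le7L\sqrt{\tau_1}$. As $R$ is non-negative, this also shows that its entries are finite.

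If $a$ is orthogonal to $\phi_0,\dots,\phi_{k-1}$, then $\|H_ta\|\le\exp(-t/\tau_k)\|a\|$, and Eq. 9 follows from Eqs. 6 and 8. The case $k=1$, together with the bound on $\|R1\|$, gives the bound on $\|R\|$. ■

**Theorem 3.2** *Any irreducible reversible chain has a flow $\Gamma^*$, not necessarily simple, such that*

$$\mu_0(\Gamma^*)\le CL^2\tau_1\quad\text{and}\quad\mu_{2k-1}(\Gamma^*)\le CL\tau_k\quad\text{for }1\le k\le n-1.$$

**Proof** Define

$$K(x,y,e)=\tfrac12(R+D)(x,e)+\tfrac12(R-D)(y,e),$$

and let $\Gamma^*_{(x,y),e}=Q(e)K(x,y,e)$ for $x\ne y$. This matrix is non-negative by Lemma 3.1. Reversing an edge preserves $R$ and changes the sign of $D$, so

$$K(x,y,(u,v))-K(x,y,(v,u))=D(x,(u,v))-D(y,(u,v)).$$

Eq. 1 now follows from Eq. 5. The kernel of $\Gamma^*$ is $K$ composed with the orthogonal projection that deletes the diagonal of $V\times V$. Thus $\mu_i(\Gamma^*)\le\sigma_i(K)^2$.

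For $b\in L^2(V\times V)$, let $a_1(x)=\sum_y\pi(y)b(x,y)$ and $a_2(y)=\sum_x\pi(x)b(x,y)$. These functions have the same mean and have norm at most $\|b\|$, and

$$Kb=\tfrac12(R+D)a_1+\tfrac12(R-D)a_2.$$

Since $\|D\|=\sqrt{2\tau_1}$, Lemma 3.1 gives $\sigma_0(K)\le CL\sqrt{\tau_1}$.

Requiring $a_1$ and $a_2$ to be orthogonal to $\phi_0,\dots,\phi_{k-1}$ imposes at most $2k-1$ linear conditions on $b$. Under these conditions $\|Da_j\|\le\sqrt{2\tau_k}\|b\|$, and Eq. 9 applies to both $a_j$. So $\|Kb\|\le C\sqrt{L\tau_k}\|b\|$. By the min-max principle, $\sigma_{2k-1}(K)\le C\sqrt{L\tau_k}$. ■

**Remark 1** *It is essential that the same flow satisfies both bounds. The kernel $\frac12(D(x,e)-D(y,e))$ has singular values $\sqrt{\tau_i}$. Adding a large constant to it is a rank-one change, and yields a flow with $\mu_k\le\tau_k$ for $1\le k\le n-1$, but with no control on $\mu_0$. The hypercube shows that such a gain must be paid for in $\mu_0$.*

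### 3.1 Examples

**Birth-death chain.** The unique simple flow has $M=M_1\oplus M_1$, with one block for each direction [7, Section 3.1]. Every function on the forward edges is of the form $\phi'$, so $M_1$ has eigenvalues $\tau_1,\dots,\tau_{n-1}$. Thus $\mu_{2k-1}=\tau_k$, with the same doubling of the index as in Theorem 3.2.

**Expander graphs.** On bounded-degree expanders, every simple flow has $\mu_0=\Omega(\tau_1\log^2n)$ [7, Section 4.1]. Removing cycles from a flow decreases its entries, and so cannot increase $\mu_0$. Hence the first bound of Theorem 3.2 is tight over all flows.

**Hypercube.** Consider the nearest-neighbor walk on $\{-1,1\}^d$, for which $n=2^d$ and $\tau_1=d/2$.

**Proposition 3.3** *For any flow $\Gamma$ on the hypercube, any integer $m\ge0$ and any even $j\ge2$,*

$$\sqrt{\mu_m(\Gamma)}\ge\frac d{4(j+1)}-m\left(\frac jd\right)^{j/2}\sqrt{\mu_0(\Gamma)}.$$

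**Proof** We use a length function that depends on the source. Let $w(x,u)=(x\cdot u/d)^j\ge0$, and

$$Z=\sum_{x\ne y}\pi(x)\pi(y)\sum_{(u,v)\in E}\Gamma_{(x,y),(u,v)}\,w(x,u).$$

At least half of the pairs $(x,y)$ are at Hamming distance at least $d/2$. For such a pair and each integer $0\le r<d/2$, at least one unit of flow leaves the ball of radius $r$ around $x$. It does so through edges with $w(x,u)=(1-2r/d)^j$. Therefore

$$Z\ge\frac12\int_0^{d/2}(1-2r/d)^j\,dr=\frac d{4(j+1)}.$$

Expand $w(x,u)=\sum_Sc_S\chi_S(x)\chi_S(u)$, where $\chi_S(x)=\prod_{i\in S}x_i$. The coefficients $c_S$ are non-negative and sum to $w(x,x)=1$. Since $w\ge0$, each of them is at most the mean of $w$. By comparison with Gaussian moments, this mean is at most $(j/d)^{j/2}$.

The functions $a_S(x,y)=\chi_S(x)$ are orthonormal in $L^2(V\times V)$, the functions $l_S(u,v)=\chi_S(u)$ are orthonormal in $L^2(E)$, and

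$$Z=\sum_Sc_S\langle K_\Gamma a_S,l_S\rangle.$$

Split $K_\Gamma$ into the first $m$ terms of its singular value decomposition and a remainder of norm $\sqrt{\mu_m}$. By the Cauchy–Schwarz and Bessel inequalities, each of the $m$ terms contributes at most $\sqrt{\mu_0}\max_Sc_S$ to $Z$. The remainder contributes at most $\sqrt{\mu_m}\sum_Sc_S=\sqrt{\mu_m}$. ■

Fix an integer $h\ge1$ and take $j=4h$. If $\mu_0(\Gamma)\le d^h$, then, as $d\to\infty$,

$$\mu_m(\Gamma)=\Omega(d^2)=\Omega(\tau_1\log n)\quad\text{for all }m\le d^h,$$

with constants depending on $h$. So the factor $\log n$ in Theorem 3.2 is optimal. It remains optimal if $L^2$ is replaced by any fixed power of $L$, and the index $2k-1$ by any fixed polynomial in $k$ and $L$.

## 4 Simple paths

The *electrical flow* $\Gamma^{el}$ is the flow with kernel

$$K^{el}(x,y,e)=\max(D(x,e)-D(y,e),0).$$

It satisfies Eq. 1 by Eq. 5. For fixed $x$ and $y$, the function $D(x,\cdot)-D(y,\cdot)$ is of the form $\psi'$, and $\psi$ strictly decreases along every edge that carries flow. Each row is thus acyclic, and $\Gamma^{el}$ is simple.

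We have $\Gamma^{el}\le\Gamma^*$, but the singular values after the first are not monotone in the entries. We need two further lemmas. The first will provide a low-rank approximation of $K^{el}$. Its proof combines the reverse greedy procedure for the $k$-median problem [3] with the standard use of disjointly supported test functions (see, e.g., [9]).

**Lemma 4.1** *Let $\rho$ be a pseudometric on $V$, and $\mathcal E=\sum_{(u,v)\in E}Q(u,v)\rho(u,v)^2$. For $1\le k\le n-1$, there is a set $S$ of $k$ states such that*

$$\sum_x\pi(x)\rho(x,S)^2\le50L^2\tau_k\,\mathcal E.$$

**Proof** We start from $S=V$ and delete one state at a time. Suppose that $|S|=k+r$ with $r\ge1$. Let $\delta=\rho(\cdot,S)$ and, for $z\in S$, let $f_z=\rho(\cdot,S-\{z\})-\delta\ge0$.

If $f_z(x)>0$, then $z$ is the unique nearest point of $S$ to $x$. So the $f_z$ have disjoint supports, and at most two of the $f_z'$ are non-zero on any edge. Since $|f_z'(u,v)|\le2\rho(u,v)$, we get $\sum_z\|f_z'\|^2\le8\mathcal E$.

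Call $z$ *bad* if $\|f_z\|^2>\tau_k\|f_z'\|^2$. If $k+1$ states were bad, some non-zero combination $f=\sum c_zf_z$ of their functions would be orthogonal to $\phi_0,\dots,\phi_{k-1}$. Then

$$\frac2{\tau_k}\|f\|^2\le\|f'\|^2\le2\sum c_z^2\|f_z'\|^2<\frac2{\tau_k}\sum c_z^2\|f_z\|^2=\frac2{\tau_k}\|f\|^2,$$

which is impossible. Hence there is a set $S_0\subset S$ of $r$ states that are not bad. The function $g=\sum_{z\in S_0}f_z$ has norm at most $\beta=\sqrt{8\tau_k\mathcal E}$.

Deleting $z$ replaces $\delta$ by $\delta+f_z$, and

$$\sum_{z\in S_0}\left(\|\delta+f_z\|^2-\|\delta\|^2\right)=2\langle\delta,g\rangle+\|g\|^2\le2\beta\|\delta\|+\beta^2.$$

If $\|\delta\|\le Y\beta$ with $Y\ge1$, it follows that some $z\in S_0$ satisfies

$$\|\delta+f_z\|^2\le\left(Y^2+\frac{3Y}r\right)\beta^2\le\left(Y+\frac3{2r}\right)^2\beta^2.$$

Initially we may take $Y=1$. After the steps $r=n-k,\dots,1$, we have $\|\delta\|\le(1+\frac32L)\beta\le\frac52L\beta$. ■

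The second lemma shows that $H_t$ still damps a family of test functions after absolute values are taken. We approximate the absolute value by a polynomial, and linearize the polynomial by tensor powers. Tensor squares are used to remove signs in a similar way in comparisons of threshold ranks [2].

Define $J:L^2(V\times V)\to L^2(V)$ by $(Jf)(x)=\frac12\sum_y\pi(y)(f(x,y)+f(y,x))$. This operator preserves non-negativity and has norm $1$. From now on, we set $\tau_i=\tau_{n-1}$ for $i\ge n$.

**Lemma 4.2** *Let $b=(b_1,\dots,b_m)$ be an orthonormal family in $L^2(V\times V)$. For $t>0$ and $z\in V$, let*

$$\alpha_t(z)=\max_\theta\,(H_tJ|b\cdot\theta|)(z),$$

*where $\theta$ ranges over the unit vectors of $\mathbb R^m$. Then, for any integer $q\ge1$,*

$$\|\alpha_t\|\le\Big(1+\sum_{i=1}^{q-1}\exp(-2t/\tau_i)\Big)^{1/2}+5\sqrt m\,\min(1,\tau_q/t).$$

**Proof** We first construct, for each integer $h\ge0$, a polynomial $p_h(s)=\sum_rc_rs^r$ such that

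$$0\le p_h(s)\le|s|\le p_h(s)+\frac1{h+1}\ \text{ on }[-1,1],\qquad\sum_r|c_r|\le7^h.\tag{10}$$

For $h=0$, take $p_0=0$. For $h\ge1$, we use the Fourier series

$$|\sin\omega|=\gamma\sum_{r\ge1}\frac{1-\cos2r\omega}{4r^2-1},$$

where $\gamma=4/3.1415\ldots<1.3$. Its terms are non-negative. With $s=\sin\omega$, we have $\cos2r\omega=T_r(1-2s^2)$, where $T_r$ is the Chebyshev polynomial. Let $p_h$ be the sum of the first $h$ terms. The remainder is at most $\gamma/(2h+1)\le1/(h+1)$. The polynomial $T_r(1-2s^2)$ has constant term $1$. By the recurrence $T_{r+1}(X)=2XT_r(X)-T_{r-1}(X)$, the absolute values of its coefficients sum to at most $7^r$. As $\gamma\sum_r(4r^2-1)^{-1}=\gamma/2<1$, Eq. 10 follows.

Write $b=|b|\hat b$, where $|b|$ is the pointwise Euclidean norm and $\hat b$ is a unit vector. The function $|b|$ has norm $\sqrt m$. Let $g_\theta=|b|\,p_h(\hat b\cdot\theta)$. By Eq. 10, $\|g_\theta\|\le\|b\cdot\theta\|=1$.

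Split $H_t=H^{lo}+H^{hi}$, where $H^{lo}$ is the part acting on the $\phi_i$ with $i<q$. Then $\|H^{hi}\|\le\exp(-t/\tau_q)$. Since $H_tJ$ preserves non-negativity, Eq. 10 gives

$$H_tJ|b\cdot\theta|\le H^{lo}Jg_\theta+H^{hi}Jg_\theta+\frac{H_tJ|b|}{h+1}.\tag{11}$$

We bound each term pointwise by a function that does not depend on $\theta$. By the Cauchy–Schwarz inequality, the first term at $z$ is at most

$$\Big(1+\sum_{1\le i<\min(q,n)}\exp(-2t/\tau_i)\,\phi_i(z)^2\Big)^{1/2}.$$

The norm of this function is at most the first term in the lemma.

Next, $g_\theta=\sum_rc_r\,(|b|\hat b^{\otimes r})\cdot\theta^{\otimes r}$, and $\theta^{\otimes r}$ is a unit vector. Applying operators coordinatewise, we see that the second term of Eq. 11 at $z$ is at most

$$\sum_r|c_r|\,\left|H^{hi}J(|b|\hat b^{\otimes r})(z)\right|.$$

Each vector-valued function $|b|\hat b^{\otimes r}$ has norm $\sqrt m$. So this bound has norm at most $7^h\exp(-t/\tau_q)\sqrt m$. The third term of Eq. 11 has norm at most $\sqrt m/(h+1)$.

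Choose $h=\lfloor t/(4\tau_q)\rfloor$. Then $7^h\exp(-t/\tau_q)\le\exp(-t/(2\tau_q))\le\min(1,\tau_q/t)$, and $1/(h+1)\le4\min(1,\tau_q/t)$. ■

**Theorem 4.3** *For any irreducible reversible chain, any $1\le k\le n-1$ and any $m\ge1$,*

$$\Big(\sum_{i=0}^{m-1}\mu_{k(k-1)+i}(\Gamma^{el})\Big)^{1/2}\le CL\sqrt{k\tau_k}+C\sqrt L\,\sum_{i=0}^{m-1}\sqrt{\frac{\tau_{k+i}}{i+1}}.\tag{12}$$

**Proof** We may assume that $m\le n^2$, since $\mu_i=0$ for $i\ge n^2$. For a kernel $K$ on $V\times V$, let

$$\|K\|_{(m)}=\Big(\sum_{i<m}\sigma_i(K)^2\Big)^{1/2}=\max\Big(\sum_{i=1}^m\|Kb_i\|^2\Big)^{1/2},$$

where the maximum is over orthonormal families. This is a norm, and it is at most $\|K\|_{HS}$. If $K_0$ has rank at most $k(k-1)$, then $\sigma_{k(k-1)+i}(K^{el})\le\sigma_i(K^{el}-K_0)$. It thus suffices to find such a $K_0$ for which $\|K^{el}-K_0\|_{(m)}$ is at most the right-hand side of Eq. 12.

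Choose $T\in\mathcal T$ with $L\tau_k\le T<2L\tau_k$, and set

$$F=\int_{4T}^\infty D_s\,ds,\qquad U=\sum_{t\in\mathcal T,\ t\le T}A_tH_t.$$

By Eq. 7, $|D-F|\le U$. Consider the pseudometric $\rho(x,y)=\|F(x,\cdot)-F(y,\cdot)\|$. Since $F(x,\cdot)=\sum_{i\ge1}\tau_i\exp(-4T/\tau_i)\phi_i(x)\phi_i'$,

$$\sum_{(u,v)\in E}Q(u,v)\rho(u,v)^2=4\sum_{i=1}^{n-1}\exp(-8T/\tau_i)\le4\left(k-1+n\exp(-8L)\right)\le4k.$$

Let $S$ be the set given by Lemma 4.1, and let $x^*$ be a nearest point of $S$ to $x$. The kernel $W(x,e)=|F(x,e)-F(x^*,e)|$ then satisfies $\|W\|_{HS}^2\le200kL^2\tau_k$. Define

$$K_0(x,y,e)=\max(F(x^*,e)-F(y^*,e),0).$$

This kernel has at most $k(k-1)$ distinct non-zero rows, which bounds its rank. As $\max(\cdot,0)$ is $1$-Lipschitz, we can write $K^{el}-K_0=K_1+K_2$, where

$$|K_1(x,y,e)|\le U(x,e)+U(y,e),\qquad|K_2(x,y,e)|\le W(x,e)+W(y,e).$$

In particular, $\|K_2\|_{(m)}\le2\|W\|_{HS}\le CL\sqrt{k\tau_k}$.

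It remains to bound $\|K_1\|_{(m)}$. Let $b=(b_1,\dots,b_m)$ be orthonormal, and let $\alpha_t$ be as in Lemma 4.2. Since the kernels $A_t$ are non-negative, for each edge $e$ we have

$$\Big(\sum_i(K_1b_i)(e)^2\Big)^{1/2}=\max_\theta\,(K_1(b\cdot\theta))(e)\le2\max_\theta\,(UJ|b\cdot\theta|)(e)\le2\sum_{t\le T}(A_t\alpha_t)(e).$$

Taking norms in $L^2(E)$ and using Eq. 6,

$$\Big(\sum_i\|K_1b_i\|^2\Big)^{1/2}\le2\sum_{t\in\mathcal T,\ t\le T}\sqrt{12Lt}\,\|\alpha_t\|.\tag{13}$$

Any sequence $z_0\ge z_1\ge\dots\ge0$ satisfies $(\sum z_i^2)^{1/2}\le\sum z_i/\sqrt{i+1}$. This is seen by squaring the right-hand side, since $\sum_{j\le i}z_j/\sqrt{j+1}\ge z_i\sqrt{i+1}$. We use this inequality for $z_i=\exp(-t/\tau_{k+i})$, and apply Lemma 4.2 with $q=k+m-1$:

$$\begin{aligned}\|\alpha_t\|&\le\sqrt k+\sum_{i=0}^{m-1}\frac{\exp(-t/\tau_{k+i})}{\sqrt{i+1}}+5\sqrt m\,\min(1,\tau_{k+m-1}/t)\\&\le\sqrt k+6\sum_{i=0}^{m-1}\frac{\min(1,\tau_{k+i}/t)}{\sqrt{i+1}}.\end{aligned}$$

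Substitute this into Eq. 13. The term $\sqrt k$ contributes at most $C\sqrt{LTk}\le CL\sqrt{k\tau_k}$. By Eq. 8, the other terms contribute at most $C\sqrt L\sum_i\sqrt{\tau_{k+i}/(i+1)}$. ■

**Corollary 4.4** *For any irreducible reversible chain, any $1\le k\le n-1$ and any $m\ge1$,*

$$\mu_{k(k-1)+m-1}(\Gamma^{el})\le C\tau_k\left(L+\frac kmL^2\right).\tag{14}$$

*Moreover, Eqs. 3 and 4 hold.*

**Proof** The sum on the left of Eq. 12 is at least $m$ times its last term, and the sum on the right is at most $2\sqrt{m\tau_k}$. This gives Eq. 14. The choices $m=k$ and $m=k\lceil L\rceil$ give Eq. 4.

For the upper bound in Eq. 3, take $k=1$ and $m\le n-1$ in Eq. 12. By the Cauchy–Schwarz inequality, $(\sum_{i=1}^m\sqrt{\tau_i/i})^2\le L\sum_{i=1}^m\tau_i$. The lower bound is Proposition 1.1. ■

The examples of Subsection 3.1 apply to all flows. They show that the powers of $\log n$ in Eqs. 3 and 4 cannot be reduced.

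### 4.1 Example

**Complete bipartite graph with a pendant vertex.** Let $X$ and $Y$ be the two sides of $K_{a,a}$, with $a\ge2$, and attach one pendant vertex, so that $n=2a+1$. In both directions, give each edge of $K_{a,a}$ transition probability $\epsilon$, and give the pendant edge probability $1/2$. The chain holds with the remaining probability. Then $\pi$ is uniform, and $\Gamma^{el}$ does not depend on $\epsilon$. As $\epsilon\to0$, we have $\lambda_{2a}\to0$, and so $\tau_{2a}\to1$.

Take $x,u\in X$ and $y,v\in Y$. The unit current from $x$ to $y$ sends $1/a^2$ along the edge $(v,u)$ if $u\ne x$ and $v\ne y$. Otherwise it sends nothing in that direction. Up to the factor $1/a^2$, the corresponding $a^2\times a^2$ submatrix of $\Gamma^{el}$ is the tensor square of the adjacency matrix of $K_a$, which is invertible. Its columns have $Q(e)=\epsilon/n$. Hence $\mu_{a^2-1}(\Gamma^{el})\to\infty$ as $\epsilon\to0$.

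With $k=2a$, the ratio $\mu_{k^2/4-1}(\Gamma^{el})/\tau_k$ is therefore not bounded by any function of $n$. So the index $k^2$ in Eq. 4 is optimal for the electrical flow, up to a factor of $4$.

## 5 Spectrum of the Laplacian

Let $\Delta$ be the Laplacian of a connected graph on $n\ge2$ vertices, with eigenvalues $0=\nu_0<\nu_1\le\dots\le\nu_{n-1}$. The chain $P=I-\Delta/n$ has uniform stationary distribution and $Q(e)=1/n^2$, so $M=\Gamma^t\Gamma$ and $\tau_k=n/\nu_k$. All our results apply with these substitutions.

In particular, the graph has a flow, possibly with cycles, for which the largest eigenvalue of $\Gamma^t\Gamma$ is $O(n\log^2n/\nu_1)$ and the $2k$-th largest is $O(n\log n/\nu_k)$, for every $1\le k\le n-1$. For the electrical flow, the sum of the $k$ largest eigenvalues lies between $n\sum_{i=1}^k1/\nu_i$ and $O(\log^2n)$ times this quantity.

## References

[1] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

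[2] R.-D. Buhai, Y. Hua, D. Steurer, and A. Vári-Kakas. Finding colorings in one-sided expanders. In *66th Symposium on Foundations of Computer Science*, 2025.

[3] M. Chrobak, C. Kenyon, and N. Young. The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, 97:68–72, 2006.

[4] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability*, 1:36–61, 1991.

[5] S. Guattery and G. L. Miller. Graph embeddings and Laplacian eigenvalues. *SIAM Journal on Matrix Analysis and Applications*, 21:703–723, 2000.

[6] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[7] N. Kahale. A semidefinite bound for mixing rates of Markov chains. DIMACS Technical Report 95-41, 1995.

[8] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng. Metric uniformization and spectral bounds for graphs. arXiv:1008.3594.

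[9] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. arXiv:1111.1055.

[10] T. Martínez, J. L. Torrea, and Q. Xu. Vector-valued Littlewood–Paley–Stein theory for semigroups. *Advances in Mathematics*, 203:430–475, 2006.

[11] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *29th ACM-SIAM Symposium on Discrete Algorithms*, 2018. arXiv:1708.01632.

[12] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1:351–370, 1992.
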